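# The colored knapsack problem with several colorings: structural properties and exact algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Colored Knapsack Problem (CKP), the packed items must admit an ordering in which neighbors have different colors. We ask what happens when each item has $r$ colors, such as a category and a creator, and neighbors must differ in all of them. The counting criterion behind the existing CKP algorithms fails already for $r=2$. We prove that the problem nevertheless remains only weakly NP-hard for every fixed $r$, however many colors are used. It is solved by a dynamic program in $\mathcal O^*(b\,n^{\mathcal O(5^r)})$ time and admits an FPTAS, even if equal colors must be kept a fixed distance apart. A second algorithm runs in $\mathcal O^*\big((2^r w_{\max})^{\mathcal O(9^r)}\big)$ time, where $w_{\max}$ is the largest weight. In particular, Hamiltonian Path and Longest Path are fixed-parameter tractable in the dimension of a given product representation of the graph. The doubly exponential dependence on $r$ is necessary, unless every problem in NP can be solved in $2^{n^{o(1)}}$ time.

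**Keywords:** Knapsack Problem, Dynamic Programming, Hamiltonian Path, Product Dimension, Parameterized Complexity

## 1. Introduction

Given a set $\mathcal I=\{1,\dots,n\}$ of items with profits $p_i\in\mathbb Z$, weights $w_i\in\mathbb Z_{>0}$ and one color each, and given a capacity $b\in\mathbb Z_{>0}$, the *Colored Knapsack Problem* (CKP) of Ciccarelli, Helber and Mühmer [7] seeks a most profitable set of weight at most $b$ that can be lined up without two neighbors of equal color. A set $S$ can be lined up in this way exactly when no color occurs in it more than $(|S|+1)/2$ times [4].

We study the problem in which $r$ colorings are imposed at once. Item $i$ has a color vector $\kappa_i=(\kappa_{i1},\dots,\kappa_{ir})\in\{1,\dots,n\}^r$, and two items are *compatible* if their vectors differ in every coordinate. Let $G$ be the graph on $\mathcal I$ whose edges are the compatible pairs. A set is *orderable* if it is empty or is the vertex set of a path of $G$. The *$r$-CKP* is
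$$\max\{p(S)\mid S\subseteq \mathcal I,\ w(S)\le b,\ S\text{ orderable}\},$$
where $p(S)$ and $w(S)$ denote total profit and weight. For $r=1$ this is the CKP. For every $r$ it contains the classical Knapsack Problem.

We assume that $n\ge2$, that $w_{\max}\le b\le nw_{\max}$, and that the largest profit $p_{\max}$ is positive. We write $L$ for the encoding length of the input. The notation $\mathcal O^*$ hides a factor $L^{\mathcal O(1)}$ whose exponent is an absolute constant.

The following instance, with $r=2$ and $b=9$, shows that the colorings cannot be treated separately.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa_i$ | $(1,1)$ | $(2,2)$ | $(1,2)$ | $(2,1)$ | $(3,3)$ |
| $w_i$ | 2 | 2 | 2 | 2 | 1 |
| $p_i$ | 5 | 5 | 5 | 5 | $-6$ |

The set $\{1,2,3,4\}$ has profit 20 and is balanced in both colorings. However, it induces two disjoint edges, so it is not orderable. The optimum is the ordering $1,2,5,3,4$, of profit 14.

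Counting entire color vectors does not give linear constraints either. Two copies each of items 1 and 2 form an orderable set, and so do two copies each of items 3 and 4. The average of these two count vectors is that of $\{1,2,3,4\}$. Hence no system of linear inequalities in these counts describes orderability.

### 1.1. Motivation and related problems

The application discussed in [7] is the composition of a video feed. The videos there have categories, creators and advertising customers, while the model retains a single attribute. This raises the question of whether the problem stays tractable when all attributes must alternate. We have not found it addressed in the literature. The dynamic programs of [7], the approximation schemes of Ciccarelli and Furini [6] and the labeling algorithm of Boyer and Salazar-Aguilar [5] all rely on the counting criterion for one coloring.

The smallest $r$ for which a graph arises as $G$ is essentially its *product dimension*, or Prague dimension [16]. For $r=2$, these graphs are the complements of line graphs of bipartite multigraphs. Wu and Meng [19] characterized the simple graphs whose line graphs have Hamiltonian complements. Hamiltonicity is also tractable for bounded clique-width [9], modular-width [11] or independence number [10], but these parameters are unbounded already for $r=2$ (see [14]). The direction of the rule matters: if neighbors must *share* one of their two colors, even testing a given set is NP-complete [15].

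The closest earlier result is Barvinok's polynomial-time algorithm for summing the weights of all Hamiltonian circuits when the weight matrix has fixed rank [1]. Applied to the matrix (1) below, his method tests a *given* set in polynomial time for fixed $r$, with an exponent that grows with $r$. We optimize over all sets, and we then remove $r$ from the exponent of $n$.

We borrow several tools:

- Products of coordinate differences and triangular submatrices were used to bound the product dimension in [16]. See [13] for the relation with low-rank matrices of prescribed support.
- Our dominance rule is the rank-based pruning of Bodlaender et al. [3].
- The second algorithm uses the absorption idea of Rödl, Ruciński and Szemerédi [18], the Lagrangian treatment of budgeted matchings [2], and a zero-sum exchange of the kind used in knapsack proximity bounds [17].

### 1.2. Paper outline and contributions

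Section 2 gives two substitutes for the counting criterion. Orderability is decided by a linear functional on a polynomial associated with the set. Moreover, every orderable set consists of a path with $2^{\mathcal O(r)}$ items and a matching that this path can absorb.

Section 3 presents two deterministic exact algorithms. The first runs in $\mathcal O^*(b\,n^{\mathcal O(5^r)})$ time and yields an FPTAS for every fixed $r$ (Propositions 1 and 2). It also handles a minimum distance between equal colors. The second, our main result, runs in $\mathcal O^*\big((2^rw_{\max})^{\mathcal O(9^r)}\big)$ time for arbitrary profits (Proposition 3).

Section 4 shows that neither exponent can be replaced by $2^{o(r)}$ unless NP has $2^{n^{o(1)}}$-time algorithms (Proposition 4). Section 5 lists open questions.

## 2. Properties of orderable sets

Let $\rho=3^r$ and $D=\rho^2=9^r$. For an item $i$, let $u_i\in\mathbb Z^\rho$ list the monomials $\prod_h\kappa_{ih}^{\alpha_h}$ with $\alpha\in\{0,1,2\}^r$. There is a symmetric integer matrix $A$, depending only on $r$, such that
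$$\mu(i,j):=\prod_{h=1}^r(\kappa_{ih}-\kappa_{jh})^2=u_i^\top Au_j. \tag{1}$$
Thus $\mu$ is a nonnegative matrix of rank at most $\rho$, and it is positive exactly on the edges of $G$. The squares prevent cancellation in the sums below.

### 2.1. A linear test for orderability

We start from a standard polarization identity, in the spirit of [1]. Let $z=(z_1,\dots,z_N)$ be indeterminates. For $m\in\mathbb Z_{\ge0}^N$, write $m!=\prod_\alpha m_\alpha!$.

**Lemma 1.** *Let $F$ be a multilinear form in $t$ vectors of $\mathbb Q^N$, and write $F(z,\dots,z)=\sum_m c_mz^m$. Let $\Lambda$ be the linear functional with $\Lambda(z^m)=m!\,c_m$. Then*
$$\sum_{\pi}F(v_{\pi(1)},\dots,v_{\pi(t)})=\Lambda\Big(\prod_{s=1}^t v_s^\top z\Big),$$
*where $\pi$ ranges over all permutations of $\{1,\dots,t\}$.*

*Proof.* Both sides are multilinear, so it suffices to consider unit vectors. Suppose that the $\alpha$-th unit vector occurs $m_\alpha$ times among $v_1,\dots,v_t$. The right-hand side is then $m!\,c_m$. On the left, each distinct rearrangement of the sequence occurs $m!$ times, and the values of $F$ on the distinct rearrangements sum to $c_m$. ∎

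We apply the identity to two kinds of *objects*.

(a) The objects are *pieces*, that is, paths of $G$ with a direction, possibly consisting of one item. Disjoint pieces are *arrangeable* if their concatenation in some order is a path. Here we set $N=D$.

(b) The objects are items, and distances $d_1,\dots,d_r\in\{1,\dots,n\}$ are given. A set is *arrangeable* if it has an ordering in which, for every $h$, any two items at most $d_h$ positions apart differ in coloring $h$. Here we set $N=\prod_h(4d_h+1)$.

**Lemma 2.** *In both settings, there are vectors $v_o\in\mathbb Z^N$ with entries of $L^{\mathcal O(1)}$ bits and linear functionals $\Lambda_t$ such that a family $\mathcal S$ of $t\ge1$ disjoint objects is arrangeable if and only if*
$$\Lambda_t(\varphi_{\mathcal S})\ne0,\qquad\text{where }\varphi_{\mathcal S}(z)=\prod_{o\in\mathcal S}v_o^\top z .$$
*Computing $\Lambda_t$, and finding an arrangement when one exists, takes $\mathcal O^*((t+1)^{\mathcal O(N)})$ time in setting (a) and $\mathcal O^*(n^{\mathcal O(N)})$ time in setting (b).*

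*Proof.* By Lemma 1, it suffices to give a multilinear form $F$ that is positive on valid sequences of objects and zero on invalid ones, and to expand $F(z,\dots,z)$.

(a) A piece with first item $i$ and last item $j$ receives the $\rho\times\rho$ matrix $V=u_iu_j^\top$. Let $e_0$ be the unit vector of the constant monomial, and set
$$F(V_1,\dots,V_t)=e_0^\top V_1AV_2A\cdots AV_te_0 .$$
On pieces with ends $(i_s,j_s)$, this equals $\prod_{s<t}\mu(j_s,i_{s+1})$, as required. We expand $F(z,\dots,z)$ by multiplying matrices whose entries have at most $(t+1)^N$ monomials.

(b) Let $v_i$ list the monomials $\prod_h\kappa_{ih}^{\alpha_h}$ with $0\le\alpha_h\le4d_h$, and consider
$$\Phi(y_1,\dots,y_t)=\prod_{h=1}^r\ \prod_{1\le s<s'\le\min\{t,\,s+d_h\}}(y_{sh}-y_{s'h})^2 .$$
Each variable $y_{sh}$ has degree at most $4d_h$. Hence $\Phi(\kappa_{i_1},\dots,\kappa_{i_t})$ is a multilinear form $F$ in $v_{i_1},\dots,v_{i_t}$, and it has the required signs.

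To expand $F(z,\dots,z)$, start from the polynomial 1. For $s=1,\dots,t$, multiply by the factors whose smaller position is $s$, and then replace each monomial $y_s^\alpha$, including $y_s^0$, by $z_\alpha$. With $d=\max_hd_h$, only $y_s,\dots,y_{s+d}$ and $z$ are present at step $s$. There are therefore at most $(t+1)^NN^{d+1}$ monomials. This is $n^{\mathcal O(N)}$, since $N\le(4n+1)^r$ and $r(d+1)\le N$.

In both settings the coefficients have $L^{\mathcal O(1)}$ bits. An arrangement is built from left to right. To test whether a prefix can be completed, fix the corresponding arguments of $F$ and apply Lemma 1 to the remaining ones. The same expansions work with those arguments fixed. ∎

### 2.2. Spines and ladders

Two edges $e=\{i,j\}$ and $f=\{i',j'\}$ of $G$ are *linked* if
$$K(e,f):=\mu(i,i')\mu(j,j')+\mu(i,j')\mu(j,i')>0 .$$
For disjoint edges, this means that they are opposite sides of a 4-cycle. Every edge is linked to itself. Setting $\psi(e)=u_i\otimes u_j+u_j\otimes u_i\in\mathbb Z^D$, we have
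$$K(e,f)=\tfrac12\,\psi(e)^\top(A\otimes A)\,\psi(f). \tag{2}$$

A *basis* of an edge set $E$ is a subset whose $\psi$-vectors form a basis of the span of $\psi(E)$. It has at most $D$ edges. To *peel* $\beta$ bases from $E$ means to remove a basis $B_1$ of $E$, then a basis $B_2$ of what remains, and so on up to $B_\beta$. The later bases are empty if $E$ is exhausted. The vector of an unpeeled edge of $E$ lies in the span of every $\psi(B_s)$. By (2), we obtain the following property.

> **(P)** An edge of $G$ that is linked to an unpeeled edge of $E$ is linked to some edge of each $B_s$. In particular, this holds for every unpeeled edge of $E$.

A *ladder* consists of two disjoint paths $i_1,\dots,i_m$ and $j_1,\dots,j_m$, its *rails*, such that each pair $\{i_s,j_s\}$ is an edge, called a *rung*. Two disjoint ladders with linked end rungs can be joined into one. A ladder can also be *inserted* into a path disjoint from it, at any edge linked to its first rung. We replace that edge by a detour along one rail, across the last rung and back along the other rail. All other edges of the path are preserved.

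**Lemma 3.** *Any family of disjoint ladders can be joined, in polynomial time, into at most $D$ ladders. In particular, every matching is the set of rungs of at most $D$ ladders.*

*Proof.* On $D+1$ pairwise unlinked edges, $K$ would be a nonsingular diagonal matrix of order $D+1$, contradicting (2). So, while there are more than $D$ ladders, two of them have linked last rungs and can be joined. For a matching, start from one ladder per edge. ∎

We use the next lemma twice to shorten paths.

**Lemma 4.** *Let $\nu$ be an $\mathcal I\times\mathcal I$ matrix of rank at most $N$. Let $i_1,\dots,i_m$ be distinct items with $\nu(i_{2s-1},i_{2s})\ne0$ whenever $2s\le m$. Then the sequence can be cut into at most $N$ consecutive blocks, each with an even number of items, followed by the single item $i_m$ if $m$ is odd, so that $\nu(x,y)\neq0$ for the first item $x$ and last item $y$ of every block.*

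*Proof.* Repeatedly take the longest admissible block at the start of the remaining sequence. A block of two items is always admissible. Let $x_s$ and $y_s$ be the ends of block $s$. Then $\nu(x_s,y_s)\ne0$, while $\nu(x_s,y_{s'})=0$ for $s<s'$ by maximality. These entries form a nonsingular triangular submatrix, whose order is at most $N$. ∎

Let $\sigma=(2D^2+1)(2\rho+1)$.

**Lemma 5.** *Every nonempty orderable set is the disjoint union of the vertex sets of a path $X$, with at most $\sigma$ items, and a matching $M$, with the following property. Call an edge of $G$ **good** if it is linked to an edge of $M$. Then any family of at most $2D$ disjoint ladders that avoid $X$ and have good first rungs can be inserted into $X$ simultaneously.*

*Proof.* Let $H$ be a path on the given set, and peel $2D$ bases $B_1,\dots,B_{2D}$ from its edges. Deleting the peeled edges splits $H$ into at most $2D^2+1$ segments. Apply Lemma 4 to each segment with $\nu=\mu$, and remove the interior of every block.

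Each segment becomes a path with the same ends and at most $2\rho+1$ items. Together with the peeled edges, these paths form $X$. Each removed interior consists of an even number of consecutive items, so it is perfectly matched by unpeeled edges of $H$. These edges form $M$.

By (P), the first rung of the $s$-th ladder is linked to an edge of $B_s$, and we insert the ladder there. The chosen edges are distinct because the bases are disjoint. ∎

We call $X$ the *spine*. Note that every edge of $M$ is good.

## 3. Two exact dynamic programming algorithms for the $r$-CKP

Both algorithms use the same recursion. The items are written in a list, and each available object occupies an interval of that list. At most $2n$ objects end at any position. A *selection* is a family of objects with disjoint intervals. Given a bound $k\ge1$, we seek a most profitable arrangeable selection with at most $k$ objects and weight at most $b$. The empty selection counts as arrangeable, and its polynomial is 1.

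### 3.1. A dominance rule

State $(i,t,q)$ comprises the selections that lie within the first $i$ positions, have $t$ objects and have weight $q$. A selection is dominated when its polynomial is a linear combination of the polynomials of stored selections that are at least as profitable.

**Algorithm 1.**

1. Store the empty selection in state $(0,0,0)$.
2. For $i=1,\dots,n$, and for all $0\le t\le k$ and $0\le q\le b$:
   - Take as candidates the selections stored in $(i-1,t,q)$.
   - For each object $o$ occupying positions $j,\dots,i$, add the candidates $\mathcal S\cup\{o\}$ with $\mathcal S$ stored in $(j-1,t-1,q-w(o))$.
   - Scan the candidates by nonincreasing profit. Store a candidate in $(i,t,q)$ if its polynomial is linearly independent of those already stored there.
3. Return a most profitable arrangeable selection stored at stage $n$, using the test of Lemma 2.

**Lemma 6.** *Given the functionals $\Lambda_t$, Algorithm 1 returns an optimal selection in $\mathcal O^*(b\,(k+1)^{\mathcal O(N)})$ time.*

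*Proof.* We claim that, for every selection $\mathcal S$ of a state, $\varphi_{\mathcal S}$ is a linear combination of polynomials of selections that are stored in that state and have profit at least $p(\mathcal S)$. This is clear for $i=0$, and we proceed by induction.

If $\mathcal S$ does not use position $i$, apply the claim at stage $i-1$. Otherwise, write $\mathcal S=\mathcal S_0\cup\{o\}$, where $o$ occupies positions $j,\dots,i$. Apply the claim to $\mathcal S_0$ at stage $j-1$ and multiply by $v_o^\top z$. In both cases, $\varphi_{\mathcal S}$ is a combination of candidates of profit at least $p(\mathcal S)$. Each discarded candidate is in turn a combination of stored candidates of no smaller profit, which proves the claim.

If $\mathcal S$ is optimal and nonempty, then $\Lambda_t(\varphi_{\mathcal S})\ne0$. By linearity, some stored selection of the same weight and no smaller profit passes the test too. The empty selection is always stored.

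Each polynomial has at most $(k+1)^N$ coefficients, so a state stores at most that many selections. The coefficients have $L^{\mathcal O(1)}$ bits, and independence is checked by Gaussian elimination. There are $\mathcal O(nkb)$ states, which gives the time bound. ∎

### 3.2. First dynamic program: iterating item by item

Algorithm $\mathtt{DP}_1$ is Algorithm 1 in setting (b), with an arbitrary list and $k=n$.

**Proposition 1.** *$\mathtt{DP}_1$ finds an optimal set and an ordering for it in $\mathcal O^*(b\,n^{\mathcal O(N)})$ time, where $N=\prod_h(4d_h+1)$. In particular, it solves the $r$-CKP in $\mathcal O^*(b\,n^{\mathcal O(5^r)})$ time.*

*Proof.* Combine Lemmas 2 and 6. The $r$-CKP is the case $d_1=\dots=d_r=1$. ∎

Classical profit scaling, applied in [6] to one coloring, now gives an approximation scheme.

**Proposition 2.** *In the same setting, for every $\varepsilon\in(0,1)$, a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in $\mathcal O^*(n^{\mathcal O(N)}/\varepsilon)$ time.*

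*Proof.* Singletons are feasible, so $\mathrm{OPT}\ge p_{\max}$. Delete the items with $p_i<-np_{\max}$, since every set containing one has negative profit. Put $\delta=\varepsilon p_{\max}/n$ and $\hat p_i=\lfloor p_i/\delta\rfloor$. The total scaled profit takes $\mathcal O(n^3/\varepsilon)$ values.

Run Algorithm 1 with $q$ denoting scaled profit, and scan the candidates by nondecreasing weight. By the proof of Lemma 6, this gives a lightest arrangeable set for every attainable $q$. Return the one with largest $q$ among those that fit. Its profit is at least $\mathrm{OPT}-n\delta\ge(1-\varepsilon)\mathrm{OPT}$. ∎

### 3.3. Second dynamic program: iterating piece by piece

In Lemma 6, the base of the large power is the number $k$ of objects. We therefore look for a list such that an optimal ordering consists of few of its intervals. Such lists will be obtained from matchings.

The profit and weight of a matching are those of the items it covers. Let $W=2w_{\max}$. Switching a matching along an alternating path changes the status of only the two ends, and so changes the weight by at most $W$. Switching along an alternating cycle changes neither weight nor profit. The next lemma is standard (compare [2]).

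**Lemma 7.** *For every $E\subseteq E(G)$, one can compute in polynomial time a number $\lambda\ge0$ and a matching $Z\subseteq E$ such that:*

- *$Z$ maximizes $p-\lambda w$ among the matchings in $E$;*
- *$w(Z)\le b$;*
- *if $\lambda>0$, then $w(Z)>b-W$.*

*Proof.* Let $\lambda$ be the smallest minimizer over $[0,\infty)$ of the convex piecewise linear function $\lambda b+\max_Z(p(Z)-\lambda w(Z))$. Its breakpoints are rationals of polynomial encoding length, so $\lambda$ is found by binary search with a weighted matching algorithm. Perturbing $\lambda$ gives a lightest maximizer $Z^-$ and a heaviest maximizer $Z^+$.

The right derivative at $\lambda$ is nonnegative, so $w(Z^-)\le b$. If $\lambda=0$, take $Z=Z^-$. Otherwise the left derivative is negative, so $w(Z^+)>b$. Transform $Z^-$ into $Z^+$ by switching one component of $Z^-\triangle Z^+$ at a time. Since both matchings are maximizers, no switch changes $p-\lambda w$. Stop just before the weight first exceeds $b$. ∎

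Define
$$\eta=3\sigma W^3,\qquad \beta=(D+1)\eta+D,\qquad k=\sigma+4\beta(D+1).$$
All three numbers are $2^{\mathcal O(r)}w_{\max}^3$. Algorithm $\mathtt{DP}_2$ calls the following procedure on $E(G)$ and returns the best solution recorded.

**Algorithm 2.** $\mathrm{Search}(E)$:

1. Compute $Z\subseteq E$ and $\lambda$ by Lemma 7.
2. Organize $Z$ into at most $D$ ladders. List their rails one after another, followed by the uncovered items.
3. Run Algorithm 1 in setting (a) with bound $k$. The objects are all intervals of the list that are paths of $G$, in both directions. Record the result.
4. Peel $\beta$ bases from $Z$. For each peeled edge $e$, call $\mathrm{Search}(\{f\in E\mid f\text{ is not linked to }e\})$.

For the analysis, fix an optimal set $S$, with a spine $X$ and a matching $M$ as in Lemma 5. Good edges are defined with respect to this $M$.

**Lemma 8.** *Suppose that, in a call $\mathrm{Search}(E)$, we have $M\subseteq E$ and all peeled edges of $Z$ are good. Then Step 3 records an optimal solution.*

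*Proof.* We construct a set $S'$, show that it fits and is as profitable as $S$, and order it using at most $k$ pieces.

*Moving toward $Z$.* Let $\mathcal P$ be the family of path components of $M\triangle Z$. For $P\in\mathcal P$, let $\Delta w(P)$ and $\Delta p(P)$ be the changes caused by switching $M$ along $P$, and extend this notation additively to subfamilies. Since $Z\triangle P$ is a matching in $E$, the optimality of $Z$ gives
$$\Delta p(P)\ge\lambda\,\Delta w(P). \tag{3}$$

The items of $X$ are not covered by $M$, so they occur in $M\triangle Z$ only as ends of paths. Let $\mathcal P_X$ consist of the at most $\sigma$ paths meeting $X$. Choose an inclusion-maximal family $\mathcal J\subseteq\mathcal P\setminus\mathcal P_X$ such that
$$\Delta w(\mathcal J)\le b-w(S)\qquad\text{and}\qquad\lambda\,\Delta w(\mathcal J)\ge0. \tag{4}$$
Such a family exists because the empty family satisfies (4).

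Let $M^*$ arise from $M$ by switching along $\mathcal J$ and along all cycles of $M\triangle Z$. This matching avoids $X$. Let $S'$ consist of the items of $X$ and $M^*$. By (3) and (4), $w(S')\le b$ and $p(S')\ge p(S)$.

*Few paths remain.* Let $\mathcal U=\mathcal P\setminus(\mathcal P_X\cup\mathcal J)$. From $\Delta w(\mathcal P)=w(Z)-w(M)$ we get
$$\Delta w(\mathcal U)=(b-w(S'))-(b-w(Z))+\theta,$$
where $\theta=w(X)-\Delta w(\mathcal P_X)$ satisfies $|\theta|\le2\sigma W$. We use the maximality of $\mathcal J$ three times.

- If some $P\in\mathcal U$ has $\Delta w(P)>0$, then $b-w(S')<W$, and hence $\Delta w(\mathcal U)\le(2\sigma+1)W$. Without such a path, this inequality is trivial.
- If some $P\in\mathcal U$ has $\Delta w(P)<0$, then $\lambda>0$. Thus $b-w(Z)<W$, and hence $\Delta w(\mathcal U)\ge-(2\sigma+1)W$. Without such a path, this inequality is trivial.
- No nonempty subfamily of $\mathcal U$ has total weight change zero.

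Suppose that $\mathcal U$ had at least $W^2$ changes of each sign. Then some $a$ and some $-a'$, with $1\le a,a'\le W$, would each occur at least $W$ times. Taking $a'$ copies of the first and $a$ copies of the second would give a zero sum.

So one sign occurs fewer than $W^2$ times, with total absolute value below $W^3$. The other sign then occurs at most $W^3+(2\sigma+1)W$ times. As $W\ge2$,
$$|\mathcal U\cup\mathcal P_X|\le W^2+W^3+(2\sigma+1)W+\sigma\le\eta .$$

*Shortening the remaining paths.* The matchings $M^*$ and $Z$ differ only on these at most $\eta$ paths, but the paths may be long. Define
$$\nu(i,j)=\mu(i,j)\sum_{\{i',j'\}\in M}\big(\mu(i,i')\mu(j,j')+\mu(i,j')\mu(j,i')\big).$$
Both factors are bilinear in $(u_i,u_j)$, so $\nu$ has rank at most $\rho^2=D$. Also, $\nu(i,j)\neq0$ exactly when $\{i,j\}$ is a good edge.

For each $P\in\mathcal U\cup\mathcal P_X$ containing an edge of $M$, apply Lemma 4 to the subpath running from its first to its last $M$-edge. In each block, match the two ends by their good edge, and match the interior by its $Z$-edges. The same items remain covered. At most $D$ good edges are used, and at most $D+1$ of the $Z$-edges of $P$ are left out. A path with no edge of $M$ is a single $Z$-edge, which is left out.

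We obtain a matching $M'$ covering the same items as $M^*$. All edges of $M'\setminus Z$ are good, and
$$|M'\setminus Z|\le D\eta,\qquad |Z\setminus M'|\le(D+1)\eta .$$

*Ordering $S'$.* By the choice of $\beta$, at least $D$ of the peeled bases, say $C_1,\dots,C_D$, lie entirely in $M'$. Let $M_1$ consist of the unpeeled edges of $Z$ that belong to $M'$, and let $M_2=M'\setminus M_1$. All edges of $M_2$ are good, and $|M_2|\le\beta D+D\eta\le\beta(D+1)$.

From the ladders of Step 2, delete all rungs outside $M_1$, together with their items. This leaves at most $D+\beta D+(D+1)\eta=\beta(D+1)$ smaller ladders, whose rails are intervals of the list. Join them into at most $D$ ladders by Lemma 3. By (P), the first rung of the $s$-th resulting ladder is linked to an edge of $C_s$. Prepend that edge, which is good, as a new first rung.

Organize the unused edges of $M_2$ into at most $D$ further ladders. The items of $M'$ now form at most $2D$ ladders with good first rungs. By Lemma 5, inserting them into $X$ gives a path on $S'$.

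This path is a concatenation of single items of $X$, single items of $M_2$, and rails of the smaller ladders, each traversed in one of its two directions. It thus consists of at most $\sigma+2\beta(D+1)+2\beta(D+1)=k$ objects. By Lemma 6, Step 3 records a solution of profit at least $p(S')\ge p(S)$. ∎

We can now state the main result.

**Proposition 3.** *$\mathtt{DP}_2$ solves the $r$-CKP in $\mathcal O^*\big((2^rw_{\max})^{\mathcal O(9^r)}\big)$ time.*

*Proof.* Consider the recursive call made for a peeled edge $e$. By (2), $K(e,\cdot)$ is a linear functional of $\psi(\cdot)$. It vanishes on the new edge set, but not on $e\in E$. The dimension of the span of $\psi(E)$ therefore decreases, and the recursion has depth at most $D$.

Each call has at most $\beta D$ children, so there are at most $(\beta D+1)^D$ calls. By Lemmas 2, 3, 6 and 7, each takes $\mathcal O^*(b\,(k+1)^{\mathcal O(D)})$ time. Since $b\le nw_{\max}$, the time bound follows.

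Every recorded solution is feasible. At the root we have $M\subseteq E$. Suppose that a call with $M\subseteq E$ has a peeled edge $e$ that is not good. Then no edge of $M$ is linked to $e$, so $M\subseteq E$ also holds in the child for $e$. Descending in this way, we reach a call to which Lemma 8 applies. ∎

With unit weights, Proposition 3 selects and orders the best feed of at most $b$ items in $\mathcal O^*(2^{\mathcal O(r9^r)})$ time. Taking unit profits and $b=n$ gives the same bound for Longest Path and Hamiltonian Path in $G$.

The proof uses the colors only through the nonnegative factorization (1), so it applies to other rules as well. For instance, suppose that each item has at most $r$ tags and neighbors may share none. Pad with private tags and take $\mu(i,j)=\prod_{h,h'}(\kappa_{ih}-\kappa_{jh'})^2$. This polynomial is symmetric in the tags of each item and has degree $2r$ in each tag. The monomial symmetric polynomials give a factorization with $\rho=\binom{3r}{r}$, and the running time becomes $\mathcal O^*\big((2w_{\max})^{2^{\mathcal O(r)}}\big)$.

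### 3.4. Example for $\mathtt{DP}_2$

Take $m$ copies of each of the vectors $(1,1),(2,2),(1,2),(2,1)$, with unit profits, unit weights and $b=4m$. The root matching covers all $4m$ items, whereas a path covers at most $2m$. The best matching can therefore be arbitrarily far from every feasible solution.

An edge between $(1,2)$ and $(2,1)$ is linked to all edges of its own kind and to no others. By (P), some edge of this kind is peeled. The corresponding child retains only the edges between $(1,1)$ and $(2,2)$, and its matching covers an optimal set.

## 4. A lower bound on the dependence on $r$

Graphs of bounded degree have logarithmic product dimension, as shown by Eaton and Rödl [8]. We include an explicit construction, so that the reduction is deterministic.

**Proposition 4.** *The $r$-CKP is NP-hard for $r=\mathcal O(\log n)$, even with unit profits and weights. If such instances can be solved in $L^{2^{o(r)}}$ time, and in particular in $\mathcal O^*(2^{2^{o(r)}})$ time, then every problem in NP can be solved in $2^{n^{o(1)}}$ time on inputs of length $n$.*

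*Proof.* Hamiltonian Path is NP-complete on graphs of maximum degree three [12]. Let $H$ be such a graph on $n$ vertices. Greedily partition its vertices into classes $V_1,\dots,V_{10}$, so that distinct vertices at distance at most two lie in different classes. The first coloring assigns each vertex its class.

For each pair $c<c'$, the components of $H[V_c\cup V_{c'}]$ are single vertices or single edges. Give these components distinct labels of $\lceil\log_2n\rceil$ bits, and introduce one coloring for each bit position. A vertex of $V_c$ receives that bit of its label, a vertex of $V_{c'}$ receives the complement of that bit of its label, and every other vertex receives a private color.

Adjacent vertices differ in every coloring. Nonadjacent vertices of the same class agree in the first coloring. Nonadjacent vertices of classes $c<c'$ have different labels, and so they agree in a coloring introduced for that pair. Thus $G=H$, with $r=1+45\lceil\log_2n\rceil$.

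With unit profits, unit weights and $b=n$, the optimum equals $n$ exactly when $H$ has a Hamiltonian path. On these instances, $L^{2^{o(r)}}=2^{n^{o(1)}}$. A bound of this form is preserved under polynomial-time reductions. ∎

## 5. Conclusions

The counting criterion of the CKP is specific to one coloring, but its algorithmic consequences are not. Any fixed number of colorings admits a pseudo-polynomial algorithm and an FPTAS. For bounded weights, the problem is fixed-parameter tractable in $r$, and the dependence $2^{2^{\Theta(r)}}$ is best possible under the assumption in Proposition 4.

These are worst-case results, and the algorithms have not been implemented. For $r=1$, the specialized methods of [5, 7] have better bounds.

We leave open whether the $r$-CKP can be solved in $f(r)\,(bL)^{\mathcal O(1)}$ time, and whether Proposition 3 extends to distances $d_h>1$. An algorithm of small polynomial degree for $r=2$ would also be useful for pricing in colored bin packing with two attributes.

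## References

1. A. I. Barvinok. Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* 21, 1996.
2. A. Berger, V. Bonifaci, F. Grandoni, G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Program.* 128, 2011.
3. H. L. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243, 2015.
4. Y. G. F. Borges, R. C. S. Schouery, F. K. Miyazawa. Mathematical models and exact algorithms for the colored bin packing problem. arXiv:2305.15291.
5. V. Boyer, M. A. Salazar-Aguilar. Branch-and-price for the colored bin packing problem. arXiv:2612.42412.
6. F. Ciccarelli, F. Furini. A tight 1/3-approximation algorithm and fully polynomial-time approximation schemes for the Colored Knapsack Problem. arXiv:2609.17713.
7. F. Ciccarelli, A. Helber, E. Mühmer. The colored knapsack problem: structural properties and exact algorithms. arXiv:2602.12214.
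8. N. Eaton, V. Rödl. Graphs of small dimensions. *Combinatorica* 16, 1996.
9. W. Espelage, F. Gurski, E. Wanke. How to solve NP-hard graph problems on clique-width bounded graphs in polynomial time. *WG*, 2001.
10. F. V. Fomin, P. A. Golovach, N. Jedličková, J. Kratochvíl, D. Sagunov, K. Simonov. Path cover, Hamiltonicity, and independence number: an FPT perspective. arXiv:2403.05943.
11. J. Gajarský, M. Lampis, S. Ordyniak. Parameterized algorithms for modular-width. *IPEC*, 2013.
12. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problem GT39.
13. C. Groenland, I. Mannens, J. Nederlof, M. Piecyk, P. Rzążewski. Towards tight bounds for the graph homomorphism problem parameterized by cutwidth via asymptotic rank parameters. arXiv:2312.03859.
14. F. Gurski, E. Wanke. Line graphs of bounded clique-width. *Discrete Math.* 307, 2007.
15. T.-H. Lai, S.-S. Wei. The edge Hamiltonian path problem is NP-complete for bipartite graphs. *Inf. Process. Lett.* 46, 1993.
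16. L. Lovász, J. Nešetřil, A. Pultr. On a product dimension of graphs. *J. Combin. Theory Ser. B* 29, 1980.
17. A. Polak, L. Rohwedder, K. Węgrzycki. Knapsack and subset sum with small items. arXiv:2105.04035.
18. V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15, 2006.
19. B. Wu, J. Meng. Hamiltonian jump graphs. *Discrete Math.* 289, 2004.
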